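# A complete corrected diffusion expansion of the Gittins index for normal rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal rewards with a normal prior on the mean, Yao showed that the Gittins index lies below its Wiener process counterpart, and he estimated the gap heuristically by Chernoff's continuity correction. We expand the gap to all orders, with remainder bounds that are uniform in the prior variance and the discount factor. The leading term is Chernoff's correction. The next term vanishes identically, and the one after it is computed and shown to be positive. This gives the exact order and the sign of the error left by the correction. We also prove an explicit lower bound for the index that holds for all parameter values.

## 1. Introduction

In a bandit problem with independent arms and discount factor $0<\beta<1$, an optimal rule always plays an arm of largest Gittins index [12]. Suppose that an arm yields rewards $X_1,X_2,\dots$ which are iid $N(\theta,1)$ given $\theta$, and that $\theta$ has prior $N(u,v)$. Any other known reward variance reduces to this case by scaling. The index of the arm is

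$$\lambda=\lambda(u,v,\beta)=\sup_{\tau\ge1}\ E\sum_{n=1}^{\tau}\beta^{n-1}X_n\Big/E\sum_{n=1}^{\tau}\beta^{n-1},$$

where $\tau$ ranges over stopping times. Put $c=-\log\beta$ and $s=v/c$. If the rewards are replaced by a Wiener process with drift $\theta$, the index becomes $\lambda^*=u+\sqrt c\,b(s)$, where $b$ is a stopping boundary introduced by Bather [2].

Yao [21, Theorem 2] proved that $\lambda<\lambda^*$. He also proposed the approximation

$$\lambda\approx\lambda^*-\rho v/\sqrt{1+v},\qquad \rho=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826.\tag{1}$$

His derivation of (1) is heuristic, because the permitted stopping dates are unequally spaced on the Brownian time scale.

In this paper we expand $\lambda-\lambda^*$ to every order in

$$\varepsilon=\{c+(\lambda^*-u)^2\}^{1/2}=\{c\,(1+b(s)^2)\}^{1/2}.$$

The first terms are

$$\lambda=\lambda^*-\rho v+vc\,K_2(s)+O(v\varepsilon^3),$$

where $cK_2(s)/\varepsilon^2$ lies between two positive absolute constants. No restriction is placed on $s$. Section 2 gives the properties of the continuous-time problem that we need, and shows that $\lambda^*-v<\lambda$ always (Theorem 1). Section 3 constructs the expansion and bounds its remainder (Theorem 2).

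Chang and Lai [4] found the behaviour of $b$ at infinity, Brezzi and Lai [3] fitted a closed form to $b$, and Russo [18] related $\lambda$ to a posterior quantile as $\beta\to1$. For a mesh $\delta$, the continuity corrections of Chernoff [6], Dupuis and Wang [8], and Lai, Yao and AitSahlia [15] locate a stopping boundary to within $o(\sqrt\delta)$, which corresponds here to $o(v)$. Elton [9] and Vecer [20] obtained a further term for the Chow–Robbins coin-tossing boundary. Siegmund [19] and Chang and Peres [5] gave higher-order corrections for first passage over a straight line, and the zeta values below occur in [5]. The idea of adding a Wiener–Hopf boundary layer to a smooth outer solution comes from Howison's formal analysis of Bermudan options [13].

## 2. Some properties of the continuous-time problem

Put $h=\sqrt c$ and $t=1/s$. Under a probability $Q$, let $dU_t=t^{-1}dB_t$ with $B$ a standard Brownian motion, and define

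$$R(z,t)=\sup_{\tau\ge t}E^Q[e^{-(\tau-t)}U_\tau\mid U_t=z].$$

The payoff is $0$ when $\tau=\infty$. Let $R_h$ be the value when $\tau$ is confined to $t,t+h^2,t+2h^2,\dots$. By [21, Sections 3.1 and 3.3], the two stopping regions are $\{z\ge g(t)\}$ and $\{z\ge g_h(t)\}$, where $g(t)=b(1/t)>0$, $g_h\le g$, and $\lambda=u+hg_h(t)$. Writing $a=tg$ and $a_h=tg_h$, we have

$$\lambda-\lambda^*=v\,\{a_h(t)-a(t)\}/h.\tag{2}$$

We use the following standard facts [16]. The function $R$ is positive and continuous. In $z$ it is convex, nondecreasing and 1-Lipschitz. First entry into the stopping region is optimal. For $z<g(t)$, $R$ is smooth and $R_t+R_{zz}/(2t^2)=R$. We also use Bather's results [2] that

$$\sqrt t\,g(t)\ \text{is nonincreasing},\qquad a(t)\le1/\sqrt2.\tag{3}$$

**Lemma 1.** *(i) $R(z,t)$ is nonincreasing in $t$, while $tR(y/t,t)$ and $a(t)$ are nondecreasing in $t$.*

*(ii) $1/g$ is concave.*

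*(iii) Fix $t$, and let $f(\xi)=R(z,t)-z$ with $z=g-\xi/t$. For $\xi>0$,*

$$0\le f'(\xi)\le e^{2g\xi}-1,\qquad 0\le f(\xi)\le g\xi^2e^{2g\xi}.$$

*Proof.* For a bounded deterministic $\sigma\ge0$, let $M_r=\int_0^r\sigma\,dB$. The value $\sup_\tau Ee^{-\tau}(z+M_\tau)$ equals $z$ exactly when

$$z\ge\|\sigma\|:=\sup_{\tau>0}E[e^{-\tau}M_\tau]\big/E[1-e^{-\tau}].$$

Increasing $\sigma$ amounts to adding an independent martingale, which a stopping rule is free to ignore (compare [21, Lemma 1]). So the value and $\|\sigma\|$ are monotone in $\sigma$. Also $\|\cdot\|$ is sublinear. Our problem has $\sigma_t(r)=1/(t+r)$. Since $\sigma_t$ decreases and $t\sigma_t$ increases with $t$, (i) follows.

For $0<\vartheta<1$, let $t=\vartheta t_1+(1-\vartheta)t_2$, $p_i=1/g(t_i)$ and $p=\vartheta p_1+(1-\vartheta)p_2$. The Cauchy–Schwarz inequality gives

$$p^2\sigma_t\le\vartheta p_1^2\sigma_{t_1}+(1-\vartheta)p_2^2\sigma_{t_2}.$$

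Hence $p^2g(t)\le p$, which is (ii).

Let $\tau_\delta$ be optimal from $(g-\delta,t)$. Then $R(g,t)-R(g-\delta,t)\ge\delta Ee^{-(\tau_\delta-t)}$. As $g$ is nonincreasing, $\tau_\delta\to t$ when $\delta\to0$. Thus the convex function $f$ has $f(0)=f'(0+)=0$, and $f\le\xi f'$. By (i), $-R_t\le(R-zR_z)/t$. Since $R\le g$ for $z\le g$,

$$\tfrac12f''=R-R_t\le g+f/t+(g-\xi/t)f'\le g(1+f').$$

Integrating gives (iii). □

**Theorem 1.** *For all $v>0$ and $0<\beta<1$, we have $0\le a-a_h\le\sqrt{1-\beta}<h$. Consequently*

$$\lambda^*-v<\lambda^*-v\sqrt{(1-\beta)/c}\le\lambda\le\lambda^*.$$

*Proof.* Start from $z=g_h(t)$, and put $R_0=R(z,t)$ and $\xi=a-a_h$. Delay the optimal continuous time $\tau$ to the next grid point. Since $U$ is a martingale and $U_\tau>0$ on $\{\tau<\infty\}$, this gives $z=R_h(z,t)\ge\beta R_0$. By Lemma 1(i), $f''\ge2R\ge2R_0$ on $(0,\xi)$. Therefore

$$R_0\xi^2\le f(\xi)=R_0-z\le(1-\beta)R_0.$$

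Now use (2). □

We next pass to coordinates in which the observations are equally spaced. Let

$$Y_t=tU_t,\qquad L(y,t)=t^{-1/2}e^{y^2/2t},\qquad \mathcal L=\partial_t+\tfrac12\partial_y^2.$$

Then $\mathcal LL=0$, and $Y$ under $Q$ is the Doob transform of Brownian motion by $L$. Define

$$G=e^{-t}L\,y/t,\qquad V=e^{-t}L\,R(y/t,t),\qquad V_h=e^{-t}L\,R_h(y/t,t),$$

and put $W=V-G$ and $\Gamma(t)=G(a(t),t)$. We have $\mathcal LG=-G$. In $\mathcal C=\{y<a(t)\}$ we have $\mathcal LW=G$ and $V\le e^{-t}gL$. With $Z\sim N(0,1)$ and $TF(y,t)=EF(y+hZ,t+h^2)$, the dynamic programming equation is

$$V_h=\max(G,TV_h).\tag{4}$$

For continuous $\phi$ bounded near infinity, let

$$\mathcal H\phi(y,t)=L(y,t)\,E^Q[e^{-\tau}g(\tau)\phi(\tau)\mid Y_t=y],$$

where $\tau$ is the exit time from $\mathcal C$. Then $\mathcal L\mathcal H\phi=0$ in $\mathcal C$, the boundary values $\Gamma\phi$ are attained continuously, and $\mathcal H1=V$.

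The local length scale is $1/\omega$, where $\omega(t)=(1+g(t)^2)^{1/2}$. Note that $\varepsilon=h\omega(t)$ and that $\omega$ is nonincreasing. From now on, constants $C$ never depend on $h$, $y$ or $t$. By (3) and Lemma 1(i), $g$ is locally Lipschitz and

$$g/2\le-tg'\le g,\qquad 0\le a'\le g/2,\qquad 1/t\le C\omega^2,\qquad 1/a\le C\omega.\tag{5}$$

For the last two bounds, use $g(t)\ge g(1)/\sqrt t$ when $t\le1$, and $a(t)\ge a(1)$ when $t\ge1$.

With $\xi=a(t)-y$ we have

$$L(y,t)=L(a,t)\,e^{-g\xi+\xi^2/2t},\qquad G=\Gamma\,(1-\xi/a)\,e^{-g\xi+\xi^2/2t}.\tag{6}$$

Together with $G_t=-G-G_{yy}/2$, this gives

$$|\partial_y^i\partial_t^lG|\le C_{il}\,\Gamma\omega^{i+2l}e^{C\omega^2\xi^2}\qquad(\xi\in\mathbb R).\tag{7}$$

If $|\phi|\le C\omega^m$ with $m\ge0$, then $|\mathcal H\phi|\le C\omega^mV$. So (6) and Lemma 1(iii) give

$$0\le W\le C\Gamma\xi^2e^{C\omega^2\xi^2},\qquad|\mathcal H\phi|\le C\Gamma\omega^me^{C\omega^2\xi^2}\qquad(\xi\ge0).\tag{8}$$

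Say that a smooth function $\phi(t)$ has *order $m$* if $|\phi^{(l)}|\le C_l\,\omega^{m+2l}$ on $(0,\infty)$ for every $l\ge0$.

**Lemma 2.** *The boundary $a$ is smooth, and $a'$ has order 1. Let $\phi$ have order $m\ge0$. Then $W$ and $\mathcal H\phi$ are smooth up to the boundary of $\mathcal C$, and for $0\le\xi\le1/\omega$,*

$$|\partial_y^i\partial_t^lW|\le C_{il}\Gamma\omega^{i+2l-2},\qquad|\partial_y^i\partial_t^l\mathcal H\phi|\le C_{il}\Gamma\omega^{i+2l+m}.$$

*On the boundary, $W=W_y=W_t=0$ and $W_{yy}=2\Gamma$.*

*Proof.* We use the bootstrap familiar from the Stefan problem (see [17]) and keep track of the scale. Fix $t_0$, let $\omega_0=\omega(t_0)$, and set

$$z=\omega_0(a(t)-y),\qquad r=\omega_0^2(t_0-t).$$

Consider the box $0\le z\le2$, $|r|\le\delta$. For a small absolute $\delta$, (5) and (7) show that $t$, $\omega$ and $\Gamma$ vary by bounded factors in the box. The operator $\omega_0^{-2}\mathcal L$ becomes $-\partial_r+\frac12\partial_z^2+\mu\partial_z$, with $\mu=a'/\omega_0$ bounded.

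We apply two local estimates [14, Chapter IV, §§5, 9, 10]. Suppose that $w$ is continuous, vanishes on $z=0$, and solves $-w_r+\frac12w_{zz}+\mu w_z=\psi$ inside the box.

* If $\mu$ and $\psi$ are bounded, then $w\in W_p^{2,1}$ for all $p<\infty$, so $w_z$ is Hölder continuous.
* If $\mu$ and $\psi$ lie in the parabolic Hölder space $H^\ell$, with $\ell>0$ nonintegral, then $w\in H^{\ell+2}$.

Both hold up to $z=0$ on smaller boxes. The bounds depend only on the boxes, the exponents, $\sup|w|$ and the stated norms of $\mu$ and $\psi$.

By Lemma 1(iii), $|W_y|\le C\Gamma\xi$ in the box. The first estimate therefore applies to $\omega_0W_y/\Gamma(t_0)$. It shows that $W_{yy}$, and hence $W_t=G-W_{yy}/2$, is $O(\Gamma)$ and continuous up to the boundary. Differentiating $W(a(t),t)=0$ gives $W_t=0$ there, so $W_{yy}=2\Gamma$.

The first estimate now applies to $W_t/\Gamma(t_0)$, so $W_{ty}$ is Hölder continuous up to the boundary. Differentiating $W_y(a(t),t)=0$ gives

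$$a'=-W_{ty}(a,t)/(2\Gamma).\tag{9}$$

Thus $\mu\in H^\ell$ for some $\ell>0$. Whenever $\mu\in H^\ell$, the second estimate and (7) give $W_t/\Gamma(t_0)\in H^{\ell+2}$, and (9) then gives $\mu\in H^{\ell+1}$. By induction all derivatives of both functions are bounded on a fixed smaller box, independently of $t_0$.

The bounds on $W$ follow from $W_{yy}=2(G-W_t)$. Finally, apply the second estimate to $(\mathcal H\phi-\Gamma\phi)/(\Gamma(t_0)\omega_0^m)$, which is bounded by (8). □

## 3. Corrected diffusion expansion of the Gittins index

We shall approximate $V_h-G$ by a smooth function $F$ minus a layer concentrated near a curve $\alpha$. Section 3.1 constructs the layer, and Section 3.2 chooses $F$ and $\alpha$. Section 3.3 estimates the resulting error in (4), and Section 3.4 deduces the expansion.

### 3.1. Boundary layers for the Gaussian random walk

Let $T_0\varphi(x)=E\varphi(x-Z)$. Call $\varphi$ a *profile* if it is a polynomial on $(-\infty,0]$, and on $(0,\infty)$ it is continuous, has a finite limit at $0+$ and decays exponentially. Then $T_0\varphi$ is smooth, and it and all its derivatives decay exponentially at $+\infty$.

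**Lemma 3.** *Let $p$ be a polynomial, and let $r$ be continuous and exponentially decaying on $[0,\infty)$. There is exactly one pair of a constant $A$ and a profile $\varphi$ such that $\varphi=p-A$ for $x\le0$ and $\varphi-T_0\varphi=r$ for $x>0$.*

*Proof.* Let $S_n$ be the standard Gaussian walk and $\nu=\inf\{n\ge0:S_n\ge x\}$. Put

$$\psi(x)=E\Big[p(x-S_\nu)+\sum_{n<\nu}r(x-S_n)\Big].$$

The first ascending ladder height $H$ has a density and exponential moments. Let $\mathcal U$ be its renewal measure. By duality and symmetry, $\mathcal U$ is also the occupation measure of $-S_n$ before the first ladder epoch. Splitting the path at ladder epochs gives, for $x>0$,

$$\psi(x)=\int_{[0,x)}\psi_0(x-y)\,\mathcal U(dy),$$

$$\psi_0(x)=E[p(x-H);H\ge x]+\int r(x+y)\,\mathcal U(dy).$$

All terms converge absolutely, and $\psi_0$ is bounded and decays exponentially. Under these conditions the key renewal theorem holds with an exponential rate [1, Section VII.2], so $\psi(x)$ tends exponentially fast to a limit $A$. Take $\varphi=\psi-A$.

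The difference of two solutions is bounded, constant on $x\le0$, and $T_0$-harmonic on $x>0$. It is constant by optional stopping, and hence zero. □

Let $\alpha(t)$ and $F(y,t)$ be smooth. A *monomial of weight $j$* is a product

$$\partial_y^i\partial_t^lF(\alpha(t),t)\prod_n\alpha^{(l_n)}(t),\qquad l_n\ge1,\qquad j=i+2l+\sum_n(2l_n-1).$$

Its derivative in $t$ is a sum of monomials of weight $j+2$. In the variable $x=(\alpha(t)-y)/h$, the operator $T$ acts by

$$T\Lambda(x,t)=(T_0\Lambda)(x+d,t+h^2),\qquad d=\{\alpha(t+h^2)-\alpha(t)\}/h.\tag{10}$$

Taylor expansion of (10) defines a formal series $T=\sum_{i\ge0}h^iT_i$, in which $T_i$ raises weight by $i$. Applying Lemma 3 to the coefficient of each monomial, define $A_j(t)$ and $\Lambda_j(x,t)$ recursively by

$$\begin{aligned}\Lambda_j&=\frac{(-x)^j}{j!}\,\partial_y^jF(\alpha,t)-A_j&&(x\le0),\\ \Lambda_j-T_0\Lambda_j&=\sum_{i=1}^jT_i\Lambda_{j-i}&&(x>0).\end{aligned}\tag{11}$$

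Let $J_j(t)=\Lambda_j(0+,t)-\Lambda_j(0,t)$. Then $\Lambda_j$ is a finite sum of universal profiles times monomials of weight $j$. Both $A_j$ and $J_j$ are universal linear combinations of such monomials. In particular $A_0=F(\alpha,t)$ and $\Lambda_0=J_0=0$.

To evaluate these combinations, recall [10, §1.11] that for $0<w<2\pi$,

$$\sum_{n\ge1}\frac{e^{-nw}}{\sqrt n}=\sqrt{\frac\pi w}+\Theta(w),\qquad\Theta(w)=\sum_{n\ge0}\zeta(\tfrac12-n)\frac{(-w)^n}{n!}.\tag{12}$$

Put $\rho_1=-\zeta(-1/2)/\sqrt{2\pi}\approx0.0829$, and define near the origin the analytic function

$$\begin{aligned}\Psi(p,w)&=\frac12\log\frac{1-e^{-w}}w-\frac1{\sqrt{2\pi}}\int_0^p\Theta(w+z^2/2)\,dz\\&=\rho p-\frac w4-\rho_1\Big(pw+\frac{p^3}6\Big)+O(p^4+w^2).\end{aligned}$$

**Lemma 4.** *Treat $\mu=\alpha'(t)$ as a constant, and put $D=\partial_y-\mu$ and $D_t=\partial_t+\mu\partial_y$. Apart from monomials containing second or higher derivatives of $\alpha$, the following identities of formal series hold at $y=\alpha(t)$:*

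$$\sum_jh^jA_j=e^{\Psi(hD,-h^2\mathcal L)-\Psi(-h\mu,-h^2D_t)}F,\qquad\sum_jh^jJ_j=\frac h{\sqrt2}\,\partial_y\,e^{\Psi(hD,-h^2\mathcal L)}F.$$

*Proof.* The coefficients in question are determined by the test cases

$$\alpha=\mu t,\qquad F=e^{\kappa(y-\mu t)-rt},$$

with $(\kappa,\mu,r)$ in a nonempty open set. We take $\kappa<0$, $r>0$ and $w:=r+\kappa\mu-\kappa^2/2>0$. Put $p=\kappa-\mu$ and $q=\sqrt{\mu^2+2r}=\sqrt{p^2+2w}$. The operators $D$, $\mathcal L$ and $D_t$ multiply $F$ by $p$, $-w$ and $-r$, respectively.

Let $A,\Lambda,J$ be the sums of $h^jA_j,h^j\Lambda_j,h^jJ_j$ over $j\le N$, at $t=0$. By (11), uniformly in $x>0$,

$$\Lambda(x)=e^{-rh^2}E\Lambda(x+h\mu-Z)+O(h^{N+1}).$$

Let $(\nu,H)$ be the first ascending ladder epoch and height of the walk $S_n$ with $N(-h\mu,1)$ steps. Iterate the last equation from $x=0+$ until time $\nu$. The discounted number of steps is $O(h^{-2})$, and $\Lambda(0+)=1-A+J$. Hence

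$$J+\{1-Ee^{-rh^2\nu+\kappa hH}\}-A\{1-Ee^{-rh^2\nu}\}=O(h^{N-1}).\tag{13}$$

With $\Phi$ the standard normal distribution function, the Spitzer–Baxter identity [11, Section XVIII.3] gives

$$\begin{aligned}1-Ee^{-rh^2\nu+\kappa hH}&=\exp\Big\{-\sum_{n\ge1}\frac{e^{-rh^2n}}nE[e^{\kappa hS_n};S_n>0]\Big\}\\&=\exp\Big\{-\sum_{n\ge1}\frac{e^{-nh^2w}}n\Phi(hp\sqrt n)\Big\}=\frac{h(q-p)}{\sqrt2}\,e^{\Psi(hp,h^2w)}.\end{aligned}$$

For the last equality, both sides agree at $p=0$, and by (12) they have the same logarithmic derivative in $p$ for fixed $w$. The formula also holds at $\kappa=0$. Since $N$ is arbitrary, (13) yields the formal identity

$$\sqrt2\,J/h+(q-p)e^{\Psi(hp,h^2w)}-(q+\mu)Ae^{\Psi(-h\mu,h^2r)}=0.$$

Each coefficient has the form $P_1+qP_2$, with $P_1,P_2$ polynomials in $(\kappa,\mu,r)$. As $q$ is not a rational function, both polynomials vanish. The terms containing $q$ give the formula for $A$, and the remaining terms give the formula for $J$. □

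### 3.2. The coefficients of the expansion

Define

$$k(t)=\frac1{a(t)}-tg'(t),\qquad I(t)=\partial_y\Big(\frac{\mathcal Hk}V\Big)(a(t)-,t).\tag{14}$$

Both functions depend only on the continuous-time problem. Since $k=G_y(a,t)/\Gamma-a'$, it has order 1.

Substitute the formal series

$$\alpha=a+\sum_{j\ge1}h^j\alpha_j,\qquad F=W+\sum_{j\ge2}h^j\mathcal H\phi_j\tag{15}$$

into $\sum h^jA_j$ and $\sum h^jJ_j$, and expand about $y=a(t)$.

**Lemma 5.** *There are functions $\alpha_j$ of order $j-1$ and $\phi_j$ of order $j-2$, independent of $h$, for which both series vanish. They satisfy $\alpha_1=-\rho$, $\alpha_2=0$, $\phi_2=-1/4$ and*

$$\alpha_3=\frac{\rho_1}6\Big(2+k^2+\frac1{a^2}-\frac1t+2I\Big)\ge\rho_1\Big(1+\frac{g^2}{24}\Big).\tag{16}$$

*Proof.* Recall that $W=W_y=0$ and $W_{yy}=2\Gamma$ on the boundary. The coefficients of $h^0$ and $h^1$ therefore vanish in both series.

For $j\ge2$, the coefficient of $h^j$ in $\sum h^iA_i$ is $\Gamma\phi_j$ plus terms involving only unknowns of index less than $j$. For $j\ge1$, the coefficient of $h^{j+1}$ in $\sqrt2\sum h^iJ_i$ is

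$$2\Gamma\alpha_j+\partial_y\mathcal H\phi_j(a,t)$$

plus such terms, where $\phi_1=0$. We can thus solve in turn for $\alpha_1,\phi_2,\alpha_2,\phi_3,\dots$.

By Lemma 2, (7) and induction, every additional power of $h$ raises the order by one. So the terms of the first coefficient are $\Gamma$ times functions of order $j-2$, and those of the second are $\Gamma$ times functions of order $j-1$. This proves existence with the stated orders.

In the following calculation, $O(\cdot)$ refers to formal powers of $h$. By Lemma 4, the equation for $\alpha_1$ is $2\Gamma(\alpha_1+\rho)=0$. On $y=\alpha$ we have $F=O(h^2)$ and $F_y=O(h)$. Since $\alpha''$ has weight 3, the monomials omitted in Lemma 4 contribute $O(h^5)$ to either series. Put

$$\begin{aligned}\tilde F&=\{1+h^2\mathcal L/4+\rho_1h^3(D\mathcal L-D^3/6)\}F\\&=W+h^2(\mathcal H\phi_2+G/4)+h^3\{\mathcal H\phi_3+\rho_1(DG-D^3W/6)\}+O(h^4).\end{aligned}$$

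Up to a scalar factor, $e^{\rho hD}$ is translation by $\rho h$. Also $D_t\tilde F=O(h^2)$ at $y=\alpha+\rho h$, because $W_t=W_y=0$ on the boundary. So Lemma 4 gives

$$\tilde F=O(h^4),\quad\tilde F_y=O(h^4)\qquad\text{at }y=a+h^2\alpha_2+h^3\alpha_3.\tag{17}$$

The $h^2$ term of the first equation gives $\phi_2=-1/4$. Then $\mathcal H\phi_2+G/4=-W/4$, and the second equation gives $\alpha_2=0$.

In the $h^3$ terms we may take $\mu=a'$. Differentiate $W_y=0$ and $W_{yy}=2G$ along the boundary, and use $\mathcal LW=G$ and $\mathcal LG=-G$. On the boundary this yields

$$W_{yyy}=2G_y+4\mu G,\qquad W_{yyyy}=4G_{yy}+4G+8\mu^2G.$$

Equivalently, $D^3W=2DG$ and $D^4W=4D^2G+4G$ there. By (6), we also have $DG=\Gamma k$ and $D^2G=\Gamma(k^2+1/t-1/a^2)$ there.

The first equation in (17) now gives $\phi_3=-\frac23\rho_1k$. The coefficient of $h^3$ in $\tilde F$ then vanishes on the boundary, so $\partial_y$ and $D$ agree on it. The second equation becomes

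$$2\Gamma\alpha_3=\frac{\rho_1}3\big(2D\mathcal Hk-D^2G+2G\big).$$

Since $D\mathcal Hk=\Gamma(k^2+I)$ on the boundary, the formula in (16) follows.

It remains to prove the inequality. Lemma 1(ii) gives $g''\ge2g'^2/g$, so by (5),

$$(tg')'\ge|g'|\,(2t|g'|/g-1)\ge0.$$

Thus $k$ is nonincreasing. Hence $\mathcal Hk\le k(t)V$ in $\mathcal C$, with equality on the boundary, and so $I\ge0$. Also $k\ge1/a+g/2$ by (5), whence $k^2\ge1/a^2+1/t+g^2/4$. Finally, $1/a^2\ge2$ by (3). □

### 3.3. An approximate solution of the dynamic programming equation

Fix $N\ge3$. From now on $\alpha$ and $F$ denote the sums (15) truncated at $j=N$. For this pair, let $A,\Lambda,J$ be the sums of $h^jA_j,h^j\Lambda_j,h^jJ_j$ over $j\le N$. Constants may depend on $N$.

We consider times at which $\varepsilon=h\omega(t)\le\varepsilon_N$, a sufficiently small constant. This condition persists at later times, and it ensures that $a-h<\alpha<a$. With $x=(\alpha(t)-y)/h$, define

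$$\hat V=G+(F-\Lambda)1_{\{x>0\}},\qquad\Delta=T\hat V-G,\qquad\eta(t)=h^2\Gamma\varepsilon^{N-1}.$$

**Lemma 6.** *There is $\gamma>0$ such that, if $\varepsilon_N$ is small enough,*

$$|T\hat V-\hat V|\le C\eta e^{-\gamma x}\qquad(x\ge0),\tag{18}$$

$$\partial_x\Delta\ge\gamma h^2\Gamma\qquad(|x|\le1).\tag{19}$$

*Proof.* By Lemma 2, $h^{2l-1}\alpha^{(l)}=O(\varepsilon^{2l-1})$ for $l\ge1$, and $h^j$ times a monomial of weight $j$ is $O(h^2\Gamma\varepsilon^{j-2})$. Over one time step, $\Gamma$ and $\omega$ change by factors $1+O(\varepsilon^2)$. In $A$ and $J$, all terms through $h^N$ cancel by Lemma 5. In $T\Lambda-\Lambda$ they cancel for $x>0$ by (11). Taylor's theorem therefore gives

$$|A|+|J|\le C\eta,\qquad|T\Lambda-\Lambda|\le C\eta e^{-\gamma x}\quad(x>0).\tag{20}$$

Here we use the exponential decay of the derivatives of $T_0\varphi$ for the finitely many profiles involved.

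Extend $F$ to $y>a(t)$ by its Taylor polynomial in $y$ of degree $N+1$ about $a(t)$. Then $\mathcal L(G+F)=0$ for $\xi=a-y\ge0$. For $\xi<0$, the Taylor coefficients of $\mathcal L(G+F)$ of degree less than $N$ vanish, so Lemma 2 and (7) give

$$|\mathcal L(G+F)|\le C\Gamma|\omega\xi|^Ne^{C\omega^2\xi^2}.$$

Apply Itô's formula over one step. The growth bounds (7) and (8) justify this for small $\varepsilon$. Since $a$ is nondecreasing and $\alpha<a$, we obtain for $x\ge0$

$$|T(G+F)-(G+F)|\le Ch^2\Gamma\varepsilon^NE[Z^Ne^{C\varepsilon^2Z^2};Z>x]\le C\eta e^{-x}.$$

Now write

$$\hat V=(G+F)-\Lambda-(F-\Lambda)1_{\{x\le0\}}.$$

By (11) and (20), the last term is bounded by $C\eta(1+|x|)^{N+1}1_{\{x\le0\}}$. Its image under $T$ is thus $O(\eta e^{-x})$ for $x\ge0$. This proves (18) for $x>0$. The case $x=0$ follows because $T\hat V$ is continuous and the jump of $\hat V$ at $0$ is $A-J$.

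For (19), take any sequence of pairs $(h,t)$ with $\varepsilon\to0$. By Lemmas 2 and 5,

$$F/(h^2\Gamma)\to(x+\rho)^2-\tfrac14\qquad\text{for each }x\ge0.$$

Next consider the monomials in $\Lambda$, multiplied by $h^{j-2}/\Gamma$ when their weight is $j$. For $j\ge3$ they tend to zero. For $j=1,2$, we have $F_y/(h\Gamma)\to-2\rho$ and $F_{yy}/\Gamma\to2$, and the others tend to zero. So $\Lambda/(h^2\Gamma)$ tends to a fixed profile.

It follows that $(\hat V-G)/(h^2\Gamma)$ converges pointwise to a function $\chi$ which does not depend on the sequence, with

$$\chi=0\quad(x\le0),\qquad\chi(x)=(x+\rho)^2-\tfrac14+O(e^{-\gamma x})\quad(x>0).$$

By (8), the convergence is dominated by $Ce^{x^2/8}$. Since $TG=e^{-h^2}G$, (7) and (10) show that

$$\Delta/(h^2\Gamma)\to\chi_1:=T_0\chi-1$$

in $C^1$ on compact sets.

By (18), $\chi_1=\chi$ on $[0,\infty)$. Hence $\chi$ is continuous at $0$, and differentiation gives

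$$\chi_1'(x)=E[\chi_1'(x-Z);\,Z<x]\qquad(x\in\mathbb R).$$

Also $\chi_1'(x)\to\infty$ as $x\to\infty$. A negative minimum $M$ of $\chi_1'$ on $[0,\infty)$, attained at $x$, would give $M\ge M\Phi(x)>M$. So $\chi_1'\ge0$ on $[0,\infty)$, and the last display then gives $\chi_1'>0$ everywhere. This proves (19). □

The next lemma shows that the errors in (18) do not accumulate.

**Lemma 7.** *Let $t_n=t+nh^2$, $x_n=\{a(t_n)-Y_{t_n}\}/h$ and $\nu=\inf\{n\ge0:x_n\le0\}$. For each $\gamma>0$,*

$$E^Q\sum_{n<\nu}e^{-\gamma x_n}\le C_\gamma,$$

*uniformly in $h$ and the initial state.*

*Proof.* Fix an integer $r\ge1$, and suppose that $n\ge r^2$ and $x_n\le r$. Then $g(t_n)-U_{t_n}\le rh/t_n$. The increment of $U$ over the next $r^2$ steps has variance

$$\frac{r^2h^2}{t_n(t_n+r^2h^2)}\ge\frac{r^2h^2}{2t_n^2}.$$

Since $g$ is nonincreasing, $\nu\le n+r^2$ with conditional probability at least $\Phi(-\sqrt2)$. By the strong Markov property, the expected number of $n<\nu$ with $x_n\le r$ is at most $Cr^2$. Multiply by $e^{-\gamma(r-1)}$ and sum over $r$. □

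### 3.4. Expanding the index

Put $K_j(s)=\alpha_{j+1}(1/s)$ for $j\ge2$. By Lemma 5, these functions are smooth and $|c^{j/2}K_j(s)|\le C_j\varepsilon^j$.

**Theorem 2.** *For every integer $m\ge2$ there is a constant $C_m$ such that, for all $u\in\mathbb R$, $v>0$ and $0<\beta<1$,*

$$\Big|\lambda(u,v,\beta)-\Big\{u+\sqrt c\,b(v/c)-\rho v+v\sum_{j=2}^{m-1}c^{j/2}K_j(v/c)\Big\}\Big|\le C_m\,v\,\varepsilon^m.\tag{21}$$

*The coefficient $K_2(s)$ is given by (14) and (16) at $t=1/s$, and*

$$\rho_1\{1+b(s)^2/24\}\le K_2(s)\le C\{1+b(s)^2\}.$$

*Proof.* The statements about $K_2$ are contained in Lemma 5. Take $N=m+1$ and $t_0=c/v$, and decrease $\varepsilon_N$ so that $\varepsilon_N\le\gamma/2$. If $\varepsilon>\varepsilon_N$, then (21) follows from Theorem 1 and the bounds on the $K_j$. So assume $\varepsilon\le\varepsilon_N$.

For $t\ge t_0$, we compare $V_h$ and $\hat V$ in three regions.

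* If $y\ge a$, then $V_h=\hat V=G$.
* If $a-h\le y<a$, then $|x|\le1$. By Lemma 6, $\Delta$ increases with $x$ in this range and is $O(\eta)$ at $x=0$. With (18), this gives $|\hat V-\max(G,T\hat V)|\le C\eta$.
* If $y<a-h$, then $V_h=TV_h$ by Theorem 1, and (18) applies.

In view of (4), it follows that for $\xi=a-y>0$,

$$|V_h-\hat V|\le T|V_h-\hat V|+C\eta e^{-\gamma\xi/h}.\tag{22}$$

Put $\mathcal E=|V_h-\hat V|/L$ and $\eta_0=\eta(t_0)/L(a(t_0),t_0)$. The function

$$\eta(t)/L(a(t),t)=h^2e^{-t}g(t)\,(h\omega(t))^{N-1}$$

is nonincreasing. Hence (6) gives $\eta/L\le\eta_0e^{\gamma\xi/(2h)}$. Dividing (22) by $L$, we get

$$\mathcal E(y,t)\le E^Q[\mathcal E(Y_{t+h^2},t+h^2)\mid Y_t=y]+C\eta_0e^{-\gamma\xi/(2h)}\qquad(\xi>0).$$

Iterate this inequality up to step $\nu\wedge n$, with $\nu$ as in Lemma 7. We have $\mathcal E=0$ outside $\mathcal C$. Inside $\mathcal C$, we have $\mathcal E\le Ce^{-t}g(t)$. Indeed, $0\le V_h\le V$ and $|G+F|\le CV$ there, and $|\Lambda|\le C\Gamma e^{-\gamma x}$ for $x>0$. So the terminal term vanishes as $n\to\infty$, and Lemma 7 gives

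$$\mathcal E(y,t)\le C\eta_0\qquad(y\in\mathbb R,\ t\ge t_0).$$

At the point $(a_h(t_0),t_0)$ we have $TV_h=G$ by continuity. Its coordinate $x_*=(\alpha-a_h)/h$ lies in $[-1,1]$ by Theorem 1. At this point,

$$|\Delta|\le T|V_h-\hat V|\le C\eta_0L\le C\eta(t_0).$$

The same bound holds at $x=0$ by (18). So (19) gives $|x_*|\le C\varepsilon^{N-1}$, that is,

$$\frac{a_h-a}h=\sum_{j=1}^{m+1}h^{j-1}\alpha_j+O(\varepsilon^m).$$

The last summand is itself $O(\varepsilon^m)$. Now (2) and Lemma 5 give (21). □

Taking $m=2$ and $m=3$ gives the exact order of accuracy of the continuity correction.

**Corollary 1.** *There are absolute constants $C$ and $\varepsilon_0>0$ such that $|\lambda-(\lambda^*-\rho v)|\le Cv\varepsilon^2$ for all parameter values, and*

$$\frac{\rho_1}{25}\,v\varepsilon^2\le\lambda-(\lambda^*-\rho v)\le Cv\varepsilon^2\qquad\text{whenever }\varepsilon\le\varepsilon_0.$$

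**Remark 1.** By (5), $v=h^2/t\le C\varepsilon^2$. Replacing $\rho v$ by $\rho v/\sqrt{1+v}$ therefore changes the approximation by $O(v\varepsilon^2)$. So Yao's formula (1) holds with uniform error $O(v\varepsilon^2)$. When $v/c$ stays in a compact subset of $(0,\infty)$, this error is $O(v^2)$, whereas the upper bound $\lambda^*$ has error of exact order $v$ as $v\to0$.

**Remark 2.** Since $b(s)^2\sim2s\log s$ as $s\to\infty$ [4], $\varepsilon^2$ is comparable to $c+v\log(1+v/c)$. The expansion is informative whenever this quantity is small, including when $v/c$ tends to $0$ or to $\infty$. The constants $C_m$ have not been evaluated, and we do not claim that the infinite series converges.

**Remark 3.** The limit $v\to0$ provides an independent check. The steps of the posterior mean, divided by $v$, tend to independent standard normals. By dominated convergence, $\lambda(0,v,\beta)/v$ tends to the threshold for stopping $\beta^n(z+S_n)$, where $S_n$ is the standard Gaussian walk. That threshold is the expected maximum of the geometrically killed walk [7]. By Spitzer's identity and (12), it equals

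$$\sum_{n\ge1}\frac{\beta^n}{\sqrt{2\pi n}}=\frac1{\sqrt{2c}}-\rho+\rho_1c+O(c^2).$$

Since $b(s)/s\to1/\sqrt2$ as $s\to0$ [2], comparison with (21) for $m=3$ shows that $K_2(0+)=\rho_1$. The lower bound for $K_2$ is therefore attained in this limit. Table 1 shows the effect of the new term, in the normalization of Table 2 of [21].

**Table 1.** *Limits as $v\to0$ of $\sqrt{1-\beta}\,\lambda(0,v,\beta)/v$ and of its approximations*

| $\beta$ | Exact | Approximation (1) | (21) with $m=3$ |
|---|---|---|---|
| 0.5 | 0.227 | 0.189 | 0.229 |
| 0.6 | 0.283 | 0.257 | 0.284 |
| 0.7 | 0.345 | 0.329 | 0.346 |
| 0.8 | 0.417 | 0.409 | 0.417 |
| 0.9 | 0.507 | 0.505 | 0.507 |
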